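# Classical Solvability of Bellman Equations for Reflected Diffusions on Polyhedral State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which reflection mechanisms on a simple convex polyhedron give classical solutions to all uniformly parabolic Bellman equations. Among reflection matrices with positive principal minors, the necessary and sufficient condition is that the matrix at every corner has nonpositive off-diagonal entries and satisfies Kolmogorov's cycle criterion. Under this condition we prove an Evans–Krylov theorem up to all faces, edges and vertices, with controlled drift and controlled, arbitrarily correlated noise. The main tool is a boundary Harnack estimate for a cooperative system satisfied by the gradient. The result covers normal reflection on hypercubes and non-obtuse polyhedra, and all feedforward or reversible Harrison–Reiman networks.

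## 1 Introduction

Continuous-time reinforcement learning relies on the advantage-rate function, or q-function, of Jia and Zhou (2023). This function contains the Hessian of the value function, so learning methods built on it presuppose a classical solution of the Bellman equation. For unconstrained diffusions with controlled volatility, the required regularity comes from the theorem of Evans (1982) and Krylov (1982).

Storage and queueing models are constrained, and their state spaces have corners. Bo, Huang and Lu (2026) develop deterministic policy gradients for normal reflection on a hypercube. They assume the regularity of the value function and point out that no general theorem supplies it. Ata, Harrison and Si (2023) compute optimal drift controls for obliquely reflected Brownian motion in an orthant, leaving the existence of a $C^2$ solution unproved. The answer depends on the reflection. Bo, Huang and Yu (2023) construct a classical solution of a particular linear problem with two reflecting faces, whereas Lu and Zhu (2026) give a Harrison–Reiman example whose resolvent is not $C^2$.

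On smooth boundaries, $C^{2,\alpha}$ estimates for nonlinear oblique problems are known from Lieberman and Trudinger (1986), Milakis and Silvestre (2006), Li and Zhang (2018), and Chatzigeorgiou and Milakis (2019). On domains with corners, Dupuis and Ishii (1991b) construct viscosity solutions, and Beck, De Silva and Savin (2024) prove a pointwise $C^{1,\alpha}$ estimate for fully nonlinear Neumann problems in convex cones. The closest result to ours is due to Edelen and Li (2026), who prove $C^{2,\alpha}$ regularity for the Neumann Laplacian in non-obtuse polyhedral cones. Their spectral argument uses linearity and the conormal form of the boundary condition. Neither is available here, even for normal reflection on a hypercube.

Let $n_i$ be the inward normal and $d_i$ the reflection direction on the $i$-th face, and put $R_{ij}=n_i\cdot d_j$. Our contributions are the following.

(i) We characterize classical solvability (Theorem 5.3). Under Assumption 2.1, all uniformly parabolic Bellman equations have classical solutions if and only if, among faces with a common point, $R_{ij}\le0$ for $i\ne j$ and the product of entries around each cycle is the same in both directions.

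(ii) Under these two conditions, every viscosity solution has a Hölder continuous Hessian up to the whole boundary (Theorem 4.8). For Lipschitz terminal rewards, with no compatibility condition, the Hessian is $O((T-t)^{-1/2})$.

(iii) We identify the classical solution with the optimal value and show that its greedy deterministic feedback is asymptotically optimal when sampled on a grid. We also decide for which routing matrices the drift control equation has $C^2$ solutions.

Several ideas are borrowed. Applying the boundary estimate of Krylov (1983) to a first derivative is the standard approach on a single flat face. Our gradient system is an analytic counterpart of the derivative processes of Mandelbaum and Ramanan (2010) and Lipshutz and Ramanan (2019). The iteration in Lemma 3.3 follows De Silva and Savin (2020), and the blow-up in Proposition 4.4 follows Simon (1997). The new observation is that the cycle condition gives each irreducible block of the gradient system a positive *linear* solution or supersolution. A linear function is a barrier for every diffusion matrix at once, which is what controlled volatility requires.

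Section 2 formulates the problem. Section 3 proves the corner estimates, and Section 4 derives classical solvability. Section 5 proves necessity, and Section 6 gives applications.

## 2 Problem Formulation

In this section, we introduce the control problem, the conditions on the reflection, and local coordinates at a corner.

Let $D=\{x\in\mathbb R^n:\ell_i(x)\ge0\text{ for all }i\}$ be a possibly unbounded polyhedron with nonempty interior $D^\circ$. Here $\ell_i(x)=n_i\cdot x-c_i$ for finitely many unit vectors $n_i$, and each face $\Gamma_i=D\cap\{\ell_i=0\}$ is nonempty. Set
$$I(x)=\{i:\ell_i(x)=0\},\qquad \Gamma_I=D\cap\bigcap_{i\in I}\Gamma_i,\qquad \mathcal I=\{I:\Gamma_I\ne\emptyset\}.$$
Each face carries a constant vector $d_i$ with $n_i\cdot d_i=1$. Write $R_I=(R_{ij})_{i,j\in I}$.

For a progressively measurable control $a=(a_s)$ with values in a compact convex set $A$, the state satisfies
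$$dX_s=b(s,X_s,a_s)\,ds+\sigma(s,X_s,a_s)\,dW_s+\sum_i d_i\,dK^i_s,\qquad X_s\in D,\tag{2.1}$$
where $K^i$ is continuous, nondecreasing, and increases only on $\Gamma_i$. With discount rate $\beta>0$, the objective is
$$J(t,x;a)=\mathbb E_{t,x}\Big[\int_t^Te^{-\beta(s-t)}f(s,X_s,a_s)\,ds+e^{-\beta(T-t)}g(X_T)\Big].$$
Put $\Sigma=\sigma\sigma^\top$ and $\mathcal L^aV=\partial_tV+b\cdot\nabla V+\frac12\mathrm{Tr}(\Sigma\nabla^2V)-\beta V$. The Bellman equation is
$$\sup_{a\in A}\{\mathcal L^aV+f(\cdot,a)\}=0,\qquad d_i\cdot\nabla V=0\ \text{ on }\Gamma_i,\qquad V(T,\cdot)=g.\tag{2.2}$$
A *classical solution* is a bounded solution in $C([0,T]\times D)\cap C^{1,2}([0,T)\times D)$. In particular, its derivatives are continuous up to $\partial D$.

We write $z=(t,x)$ and use the distance $|z-\tilde z|=\max\{|x-\tilde x|_\infty,|t-\tilde t|^{1/2}\}$. The corresponding parabolic Hölder spaces are $C^\alpha$ and $C^{2+\alpha}$, and $[\,\cdot\,]_\alpha$ is the Hölder seminorm. We abbreviate $\mathcal Du=(\partial_tu,\nabla^2u)$.

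**Assumption 2.1 (Geometry).** For every $I\in\mathcal I$, the normals $(n_i)_{i\in I}$ are linearly independent and $\det R_I>0$.

**Assumption 2.2 (Coefficients).** The functions $b,\Sigma,f$ are continuous and bounded in $C^{\alpha_1}([0,T]\times D)$, uniformly in $a$, for some $\alpha_1>0$. Moreover, $2\lambda\,\mathrm{Id}\le\Sigma\le2\Lambda\,\mathrm{Id}$ with $\lambda>0$, and $g$ is bounded and Lipschitz.

Assumption 2.1 is in force throughout. It makes each $R_I$ a P-matrix, which is the condition for unique solvability of the associated linear complementarity problem. It also gives vectors $c,w>0$ with
$$R_Ic>0,\qquad R_I^\top w>0\tag{2.3}$$
(Cottle, Pang and Stone, 1992, Section 3.3). For $I=I(x)$, the vector $\sum c_id_i$ points into $D$ at $x$. Consequently:

**(B)** If $x\in\partial D$ and $d_i\cdot\nabla\phi(x)>0$ for all $i\in I(x)$, then $\phi$ has no local maximum on $D$ at $x$.

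The two conditions that we study concern every $I\in\mathcal I$.

**(R1)** $R_{ij}\le0$ for distinct $i,j\in I$.

**(R2)** $R_{i_1i_2}R_{i_2i_3}\cdots R_{i_mi_1}=R_{i_2i_1}R_{i_3i_2}\cdots R_{i_1i_m}$ for distinct $i_1,\dots,i_m\in I$.

**Charts.** If $I\notin\mathcal I$, then $\min_D\sum_{i\in I}\ell_i>0$. Hence, on a ball of fixed radius around any of its points, $D$ agrees with one of the cones $K_I=\{\ell_i\ge0,\ i\in I\}$, $I\in\mathcal I$.

Label $I=\{1,\dots,k\}$. Take as coordinates $x'=(w_i\ell_i)_{i\le k}$, together with $n-k$ independent linear forms $y$ vanishing on $d_1,\dots,d_k$. After dividing $d_j$ by $w_j$, we have
$$K=K_I=\mathbb R_+^k\times\mathbb R^{n-k},\qquad d_j=e_j-\sum_{l\le k}P_{jl}e_l,\qquad \sum_lP_{jl}\le1-\delta\tag{2.4}$$
for some $\delta>0$. Here $P_{jj}=0$ and $P_{jl}=-w_lR_{lj}/w_j$ for $l\ne j$. Condition (R1) says that $P\ge0$, and (R2) is the same cycle condition for $P$. There are finitely many charts, so they change the ellipticity constants by a bounded factor.

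## 3 Boundary Harnack Estimates at a Corner

In this section, we work in a chart (2.4) with $k\ge1$ and assume (R1). Constants depend only on $n,P,\lambda,\Lambda$ and any displayed parameters. We identify subsets of $K$ with their products with the time axis, and set
$$Q_r(z_0)=[t_0-r^2,t_0]\times\{x\in K:|x-x_0|_\infty\le r\},\qquad Q_r=Q_r(0),$$
$$Q_r^-(z_0)=Q_r(z_0)\cap\{t\le t_0-r^2/2\}.$$
The *outer boundary* of $Q_r(z_0)$ is the part where $|z-z_0|=r$.

Let $\mathcal M^-(M)$ and $\mathcal M^+(M)$ be the infimum and supremum of $\mathrm{Tr}(SM)$ over $\lambda\,\mathrm{Id}\le S\le\Lambda\,\mathrm{Id}$. A *supersolution* is a continuous function with $\partial_tv\ge\mathcal M^-(\nabla^2v)$ in $K^\circ$ in the viscosity sense.

### 3.1 A weak Harnack inequality

We use the interior Krylov–Safonov weak Harnack inequality (Wang, 1992) in its usual chained form.

**(KS)** Let $\Omega$ be a box with side lengths in $[1,2]$. Suppose that $v\ge0$ satisfies $\partial_tv\ge\mathcal M^-(\nabla^2v)$ in $(-1,0]\times\Omega$ and that $|\{v\ge1,\ t\le-1/2\}|\ge\nu>0$. Then $v\ge c(\nu,\kappa)>0$ wherever $t\ge-1/4$ and $\mathrm{dist}(x,\partial\Omega)\ge\kappa>0$.

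**Lemma 3.1.** *Let $\nu,\tau\in(0,1/4]$ and $\mu>0$. Let $v\ge0$ be a supersolution in $Q_r(z_0)$ satisfying one of the following.*

*(H1) $|\{v\ge\mu\}\cap Q_r^-(z_0)|\ge\nu r^{n+2}$.*

*(H2) $v\ge\mu$ on $\Gamma_j\cap Q_{\nu r}(z_1)$, for some $j$ and $z_1\in\Gamma_j$ with $Q_{\nu r}(z_1)\subset Q_r^-(z_0)$.*

*Let $\bar z\in Q_{r/4}(z_0)$, and suppose also:*

*(H3) At each point of $Q_{\tau r}(\bar z)\cap\partial K$ where $v<\mu$, the function $v$ is differentiable in $x$ and $d_i\cdot\nabla v\le0$ for all $i\in I(x)$.*

*Then $v(\bar z)\ge c(\nu,\tau)\mu$.*

*Proof.* Under (H2), extend $\min(v,\mu)$ from $Q_{\nu r}(z_1)$ across $\Gamma_j$ by the constant $\mu$. The extension is a supersolution, so (KS) gives (H1) with smaller constants. We may therefore assume (H1).

By (KS), $v\ge c(\nu,\kappa\tau)\mu$ on $Q_{\tau r}(\bar z)\cap\{\min_{i\le k}x_i\ge\kappa\tau r\}$. After scaling, it suffices to find $\kappa>0$ with this property: if (H3) holds in $Q_1(\bar z)$ with $\mu=1$, and $v\ge1$ where $\min_{i\le k}x_i\ge\kappa$, then $v(\bar z)\ge c$.

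Let $\psi(x)=-\sum_{i\le k}e^{-x_i}$. On $\Gamma_i$,
$$d_i\cdot\nabla\psi=1-\sum_lP_{il}e^{-x_l}\ge\delta.$$
Where $\min_{i\le k}x_i\le1$, we have $|\nabla\psi|\ge e^{-1}$. Thus for a fixed large $N$, the function $\Phi=e^{N\psi}\in[e^{-Nk},1]$ satisfies $\mathcal M^-(\nabla^2\Phi)\ge\Phi$ there. Put
$$\phi(t,x)=\Phi(x/\kappa)-|x-\bar x|^2-(\bar t-t).$$
For small $\kappa$, we have $d_i\cdot\nabla\phi>0$ on $\Gamma_i$, and $\partial_t\phi<\mathcal M^-(\nabla^2\phi)$ where $\min_{i\le k}x_i\le\kappa$. Also $\phi\le1$, and $\phi\le0$ on the outer boundary.

At a negative minimum of $v-\phi$ we would have $v<1$, hence $\min_{i\le k}x_i<\kappa$. Such a minimum is excluded in $K^\circ$ by the strict differential inequality, and on $\partial K$ by (H3) and (B). Therefore $v(\bar z)\ge\phi(\bar z)\ge e^{-Nk}$. ∎

**Remark 3.1.** The proof uses the values and continuity of $v$ on $\partial K$ only inside $Q_{\nu r}(z_1)$ and $Q_{\tau r}(\bar z)$.

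### 3.2 The gradient system

Suppose that $u$ is $C^2$ in $x$ and that $d_i\cdot\nabla u=0$ on each $\Gamma_i$. Let $p=\nabla'u=(\partial_1u,\dots,\partial_ku)$. The boundary conditions and their tangential derivatives give
$$p_j=\sum_lP_{jl}p_l\ \text{ on }\Gamma_j,\qquad d_i\cdot\nabla p_j=0\ \text{ on }\Gamma_i\setminus\Gamma_j.\tag{3.1}$$
We say that a continuous vector field $p$ *solves the gradient system* if both $p_j$ and $-p_j$ are supersolutions, $p_j$ is differentiable in $x$ off $\Gamma_j$, and (3.1) holds, for every $j\le k$.

Draw an arrow $j\to l$ when $P_{jl}>0$. Fix a communicating class $B$ of this graph, possibly a singleton, and put $\rho(x)=\max_{l\in B}x_l$. A *$B$-supersolution* is a family $w=(w_j)_{j\in B}$ of supersolutions such that $w_j$ is differentiable in $x$ off $\Gamma_j$ and
$$w_j\ge\sum_{l\in B}P_{jl}w_l\ \text{ on }\Gamma_j,\qquad d_i\cdot\nabla w_j\le0\ \text{ on }\Gamma_i\setminus\Gamma_j\quad(i\le k).\tag{3.2}$$
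Inequalities for vectors are componentwise. Adding the same nonnegative constant to all components preserves (3.2).

**Lemma 3.2.** *Let $\theta=16^{-k}$ and $\rho(x_0)=0$. Let $w\ge0$ be a $B$-supersolution in $Q_r(z_0)$, one of whose components satisfies (H1). Then, for every $s>0$,*
$$w\ge c(\nu,s)\mu\quad\text{on }Q_{\theta r}(z_0)\cap\{\rho\ge sr\}.$$

*Proof.* Take $r=\mu=1$, and let $w_l$ be the given component. Consider a path $j_m\to\dots\to j_0=l$ of distinct indices in $B$. We claim that for every small $s>0$,
$$w_{j_m}\ge c(\nu,s)\quad\text{on }Q_{4^{-m-1}}(z_0)\cap\{x_l\ge s\}.\tag{3.3}$$
For $m=0$, apply Lemma 3.1 with $\tau<s$. The cylinder in (H3) then avoids $\Gamma_l$.

Suppose that (3.3) holds for $m$, and put $j=j_{m+1}$ and $r'=4^{-m-1}$. By (3.2), $w_j\ge c$ on $\Gamma_j\cap Q_{r'}(z_0)\cap\{x_l\ge s/2\}$. Since $j\ne l$, this gives (H2) for $w_j$ in $Q_{r'}(z_0)$. It also gives (H3) on small cylinders around points with $x_l\ge s$, because points there with $w_j<c$ lie off $\Gamma_j$. Lemma 3.1 proves (3.3) for $m+1$.

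Every index of $B$ is joined to $l$ by such a path. Hence all components satisfy (H1) in $Q_{4^{-k}}(z_0)$, with smaller constants. Repeating the argument in that cylinder for each $l\in B$ proves the lemma. ∎

**Lemma 3.3.** *There are $s_0,\eta_0>0$ with the following property. If $w\ge-\eta_0$ is a $B$-supersolution in $Q_1$ and $w\ge1$ on $Q_1\cap\{\rho\ge s_0\}$, then $w\ge0$ in $Q_{1/2}$.*

*Proof.* Put $N=2/\theta$. There is $c_1\in(0,1)$ such that every $B$-supersolution has these two properties, for all $s,\eta,\mu>0$.

(a) If $\rho(x)\le s$ and $w\ge-\eta$ in $Q_{Ns}(z)$, then $w(z)\ge-(1-c_1)\eta$.

(b) If $s/2\le\rho(x)\le s$, $w\ge0$ in $Q_{Ns}(z)$, and $w\ge\mu$ on $Q_{Ns}(z)\cap\{\rho\ge s\}$, then $w(z)\ge c_1\mu$.

For (a), note that $w_j+\eta\ge\delta\eta$ on $\Gamma_j$, and apply Lemma 3.1 in $Q_{4s}(z)$. For (b), apply Lemma 3.2 with $r=s/\theta$, centered at the point obtained from $z$ by setting its $B$-coordinates to zero.

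Let $\eta_0=c_1/2$ and choose $m$ with $(1-c_1)^m\le\eta_0$. Define
$$s_i=\frac{2^{-i}}{4mN},\qquad r_0=1,\qquad r_{i+1}=r_i-mNs_i,$$
so that $r_i\ge1/2$. We claim that
$$w\ge-\eta_0^{i+1}\ \text{ in }Q_{r_i},\qquad w\ge\eta_0^i\ \text{ on }Q_{r_i}\cap\{\rho\ge s_i\}.$$
This holds for $i=0$. If it holds for $i$, then $m$ applications of (a) give the first bound for $i+1$. Applying (b) to $w+\eta_0^{i+1}$ gives the second, since $c_1\eta_0^i-\eta_0^{i+1}=\eta_0^{i+1}$. Letting $i\to\infty$ finishes the proof. ∎

### 3.3 Expansion of the gradient

We now assume (R2) as well. Every arrow inside $B$ lies on a cycle, so its reverse is also an arrow. Kolmogorov's criterion (Kelly, 1979, Section 1.5) gives $\pi_i>0$ with $\pi_iP_{ij}=\pi_jP_{ji}$ for $i,j\in B$. Hence
$$S=(\mathrm{Id}-P_B)^{-1}\mathrm{diag}(\pi)^{-1}$$
is symmetric, and its entries are positive by irreducibility. Define
$$h(x)=Sx_B,\qquad U_B(x)=\tfrac12x_B^\top Sx_B.$$
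Then $c\rho\le h\le C\rho$, and $h_j-\sum_{l\in B}P_{jl}h_l=x_j/\pi_j$ vanishes on $\Gamma_j$. By the symmetry of $S$,
$$d_i\cdot\nabla h_j=\begin{cases}((\mathrm{Id}-P_B)S)_{ij}=0,&i\in B\setminus\{j\},\\ -\sum_{l\in B}P_{il}S_{lj}\le0,&i\notin B.\end{cases}\tag{3.4}$$
Thus $h$ is a $B$-supersolution.

Call $B$ a *source* if no arrow enters it from outside. In that case $-h$ is also a $B$-supersolution, and $d_i\cdot\nabla U_B=0$ on $\Gamma_i$ for all $i\le k$. Let $\mathcal U$ be the linear span of the forms $U_B$ over all sources.

**Proposition 3.4.** *Assume (R1) and (R2). There is $\gamma\in(0,1)$ such that, if $p$ solves the gradient system in $Q_1$ and $|p|\le1$, then*
$$\sup_{Q_r}|p-\nabla'U|\le Cr^{1+\gamma},\qquad 0<r\le1,$$
*for some $U\in\mathcal U$ with $|\nabla^2U|\le C$.*

*Proof.* Order the classes so that arrows leaving a class lead to earlier ones, and argue by induction. A class that receives an arrow from $B$ is not a source, so its components are $O(r^{1+\gamma'})$ on $Q_r$ for some $\gamma'>0$. Thus, for $j\in B$,
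$$\Big|p_j-\sum_{l\in B}P_{jl}p_l\Big|\le e(r):=Cr^{1+\gamma'}\quad\text{on }\Gamma_j\cap Q_r.$$
Let $E(r)=\min_{m\in\mathbb R}\sup_{Q_r}|p_B-mh|$ if $B$ is a source, and $E(r)=\sup_{Q_r}|p_B|$ otherwise. We shall find $\gamma_0>0$ with
$$E(\kappa r)\le C\kappa^{1+\gamma_0}E(r)+Ce(r),\qquad 0<\kappa\le1.\tag{3.5}$$

*Step 1: an initial bound.* Rescale to $r=1$, and subtract the minimizing multiple of $h$ if $B$ is a source. Then $|p_B|\le E(1)$. With $\varepsilon=e(1)/\delta$, both $\varepsilon\pm p_B$ are $B$-supersolutions. Applying Lemma 3.3 to a positive multiple of $m_0h+\varepsilon\pm p_B$, where $m_0=CE(1)$ with $C$ large, gives
$$-m_0h-\varepsilon\le p_B\le m_0h+\varepsilon\quad\text{in }Q_{1/2}.$$

We shall also use the following consequence of Lemmas 3.2 and 3.3. Let $\omega>0$. Suppose that $w\ge0$ in $Q_s$, that $w-\eta\omega h$ is a $B$-supersolution for all $\eta\in[0,1]$, and that one component of $w$ satisfies (H1) with $\mu=c\omega s$ and a fixed $\nu$. Then
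$$w\ge\eta_1\omega h\quad\text{in }Q_{\theta s/2}\tag{3.6}$$
for a fixed $\eta_1\in(0,1)$. Indeed, Lemma 3.2 gives $w\ge c'\omega s$ on $Q_{\theta s}\cap\{\rho\ge s_0\theta s\}$. Since $h\le Cs$, the rescaled Lemma 3.3 applies to $w-\eta_1\omega h$ when $\eta_1$ is small.

*Step 2: $B$ is a source.* Suppose that $m^-h-\varepsilon\le p_B\le m^+h+\varepsilon$ in $Q_s$, and put $\omega=m^+-m^-$. The two nonnegative $B$-supersolutions
$$m^+h+\varepsilon-p_B,\qquad p_B-m^-h+\varepsilon$$
have sum at least $\omega h$. One of them therefore has a component satisfying (H1) with $\mu=c\omega s$. By (3.6), the two-sided bound holds in $Q_{\theta s/2}$ with $m^+-m^-$ reduced by the factor $1-\eta_1$.

*Step 3: $B$ is not a source.* Suppose that $-mh-\varepsilon\le p_B\le mh+\varepsilon$ in $Q_s$, and let $w=mh+\varepsilon\pm p_B$ with either sign. Fix $j\in B$. By (3.4), there is $i\notin B$ with $d_i\cdot\nabla w_j\le-cm$ on $\Gamma_i\setminus\Gamma_j$.

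Normalize $m=s=1$. Choose $\bar z\in\Gamma_i$ with $\bar t=-1/2$, $\bar y=0$, and $\bar x_l=1/2$ for $l\le k$, $l\ne i$. On $Q_{1/4}(\bar z)$ consider
$$\phi=\mu\big[\tfrac1{16}-|x-\bar x|^2-(\bar t-t)-Nx_i(\tfrac14-x_i)\big].$$
It is nonpositive on the outer boundary. For large $N$ it satisfies $\partial_t\phi<\mathcal M^-(\nabla^2\phi)$, and for small $\mu$ we have $d_i\cdot\nabla(\phi-w_j)>0$ on $\Gamma_i$. Hence $w_j\ge\phi$, which gives (H1). By (3.6) with $\omega=m$, the bound holds in $Q_{\theta s/2}$ with $m$ replaced by $(1-\eta_1)m$.

*Step 4: iteration.* With $s_i=(\theta/2)^i/2$, Steps 1–3 give $E(s_i)\le C(1-\eta_1)^is_iE(1)+C\varepsilon$. This proves (3.5). Iterating (3.5) with a fixed small $\kappa$ gives $E(r)\le Cr^{1+\gamma}$ for any $\gamma<\min(\gamma_0,\gamma')$.

For a source, the minimizing coefficients satisfy $|m(r)-m(r/2)|\le Cr^\gamma$. They converge to a bounded limit $m$, and $|p_B-mh|\le Cr^{1+\gamma}$ on $Q_r$. This completes the induction. ∎

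## 4 Bellman Equations on Polyhedra

In this section, we turn Proposition 3.4 into an existence and regularity theorem. After reversing time, we consider
$$\partial_tu=F[u]:=F(z,u,\nabla u,\nabla^2u),\qquad d_i\cdot\nabla u=0\ \text{ on }\Gamma_i.\tag{4.1}$$
Writing $\xi=(s,p,M)$, we impose the following conditions, with constants $L$ and $H$.

**(F1)** $F$ is convex in $M$, and $F(z,\xi)-F(z,\tilde\xi)\le\mathcal M^+(M-\tilde M)+L|p-\tilde p|+L|s-\tilde s|$.

**(F2)** $|F(z,0)|\le H$ and $|F(z,\xi)-F(\tilde z,\xi)|\le(H+L|\xi|)|z-\tilde z|^\alpha$.

**(F3)** $s\mapsto F(z,s,p,M)+\beta s$ is nonincreasing.

The operator in (2.2) satisfies these conditions for $\alpha\le\alpha_1$. We extend operators to $\mathbb R\times\mathbb R^n$ by nearest-point projection. We also enlarge $[\lambda,\Lambda]$ once, so that the Laplacian of every chart satisfies (F1).

A continuous $u$ is a *viscosity solution* of (4.1) if the following holds for all $\phi\in C^{1,2}$. At a local maximum of $u-\phi$, either $\partial_t\phi\le F(z,u,\nabla\phi,\nabla^2\phi)$, or $d_i\cdot\nabla\phi\ge0$ for some $i\in I(x)$. At a local minimum the same holds with both inequalities reversed.

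### 4.1 Barriers and comparison

The next two lemmas require neither (R1) nor (R2).

**Lemma 4.1.** *There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, some smooth function $\varphi_\varepsilon$ on $D$ satisfies $d_j\cdot\nabla\varphi_\varepsilon\ge1$ on each $\Gamma_j$, and $|\nabla^m\varphi_\varepsilon|\le C\varepsilon^{1-m}$ for $m=0,1,2$.*

*Proof.* For nonempty $I\in\mathcal I$, (2.3) gives a positive combination $\ell_I$ of $(\ell_i)_{i\in I}$ with $d_j\cdot\nabla\ell_I\ge1$ for $j\in I$. Take a smooth nondecreasing $\omega$ with $\omega(0)=0$, $\omega'=1$ on $[0,1]$ and $\omega'=0$ on $[2,\infty)$. Put
$$\varphi_\varepsilon=\sum_IN^{|I|}\varepsilon_I\,\omega(\ell_I/\varepsilon_I),\qquad \varepsilon_I=N^{|I|}\varepsilon.$$
At $x\in\Gamma_j$, the terms with $j\in I$ contribute nonnegatively to $d_j\cdot\nabla\varphi_\varepsilon$, and $I=\{j\}$ contributes at least $N$.

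A term with $j\notin I$ has size at most $CN^{|I|}$, and it vanishes unless $\ell_I(x)\le2\varepsilon_I$. In that case, if $N$ is large and $\varepsilon$ is then small, the set $I'=I\cup\{j\}$ belongs to $\mathcal I$ and $\ell_{I'}(x)\le\varepsilon_{I'}$. The term of $I'$ contributes at least $N^{|I|+1}$ and dominates the term of $I$. ∎

For $m\ge1$, set
$$\Psi(x)=\big(N+\sqrt{1+|x|^2}-C\varphi_{\varepsilon_0}(x)\big)^m.\tag{4.2}$$
For large $C$, and then large $N$, we have $d_i\cdot\nabla\Psi<0$ on $\Gamma_i$, and $(|\nabla\Psi|+|\nabla^2\Psi|)/\Psi$ is as small as we wish.

**Lemma 4.2.** *Assume (F1) and (F3). Let $u,v$ be continuous functions of polynomial growth on $\mathbb R\times D$, of class $C^{1,2}$ in the interior and $C^1$ in $x$ up to the boundary. Suppose that*
$$\partial_tu\le F[u],\qquad \partial_tv\ge F[v],\qquad d_i\cdot\nabla u\ge0\ge d_i\cdot\nabla v\ \text{ on }\Gamma_i.$$
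*Then $u\le v$. The same holds on $[0,T]\times D$ if $u\le v$ at $t=0$, with differentiability required only for $t>0$.*

*Proof.* Let $\tilde\Psi=\Psi+(N+\sqrt{1+t^2})^m$, with $m$ exceeding the growth order. If the claim fails, then $u-v-\eta\tilde\Psi$ has a positive maximum for small $\eta>0$. By (B), it lies in $D^\circ$. At that point,
$$\beta\eta\tilde\Psi<\beta(u-v)\le C\eta\big(|\partial_t\tilde\Psi|+|\nabla\tilde\Psi|+|\nabla^2\tilde\Psi|\big),$$
which is impossible for large $N$. ∎

### 4.2 The a priori estimate

For the rest of Section 4, assume (R1) and (R2). We use the interior Evans–Krylov theorem (Krylov, 1982; Wang, 1992): there is $\gamma_*>0$ such that solutions of $\partial_tw=G(\nabla^2w)$ in a full cylinder, with $G$ convex and uniformly elliptic, satisfy
$$[\mathcal Dw]_{\gamma_*;Q_{r/2}}\le Cr^{-2-\gamma_*}\big(\sup_{Q_r}|w|+r^2|G(0)|\big).\tag{4.3}$$
Let $\alpha_0$ be the minimum, over all charts, of $\gamma_*$ and the exponent in Proposition 3.4. Fix $\alpha\in(0,\alpha_0)$.

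**Lemma 4.3.** *Let $v\in C^{2+\alpha}_{\rm loc}((-\infty,0]\times K_I)$ solve (4.1) with $F=G(\nabla^2v)$ satisfying (F1). If $[\mathcal Dv]_\alpha<\infty$, then $\mathcal Dv$ is constant.*

*Proof.* Difference quotients $w$ of $v$ satisfy $\mathcal M^-(\nabla^2w)\le\partial_tw\le\mathcal M^+(\nabla^2w)$. These inequalities pass to locally uniform limits in the viscosity sense, so $p=\nabla'v$ solves the gradient system.

For large $N$ we have $|p|\le CN^{1+\alpha}$ on $Q_N$. Proposition 3.4 gives $U_N\in\mathcal U$ with
$$\sup_{Q_r}|p-\nabla'U_N|\le Cr^{1+\gamma}N^{\alpha-\gamma}.$$
Letting $N\to\infty$ shows that $v=U(x')+w(t,y)$ with $U\in\mathcal U$. The function $w$ solves a convex equation on $(-\infty,0]\times\mathbb R^{n-k}$ and is $O(r^{2+\alpha})$ on large cylinders. By (4.3), $\mathcal Dw$ is constant. If $k=n$, the equation itself says that $\partial_tw$ is constant. ∎

**Proposition 4.4.** *Assume (F1) and (F2). In any chart, if $r\le1$ and $u\in C^{2+\alpha}(Q_r(z_0))$ solves (4.1), then on $Q_{r/2}(z_0)$,*
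$$r|\nabla u|+r^2|\mathcal Du|+r^{2+\alpha}[\mathcal Du]_\alpha\le C\big(\sup_{Q_r(z_0)}|u|+r^2H\big).\tag{4.4}$$
*The constant depends only on $D,(d_i),\lambda,\Lambda,\alpha$ and $L$.*

*Proof.* By scaling, take $r=1$. Let $\Theta=H+\|\mathcal Du\|_\infty+\|u\|_{C^\alpha}+\|\nabla u\|_{C^\alpha}$, with norms on $Q_1(z_0)$. We claim that for every $\varepsilon>0$,
$$[\mathcal Du]_{\alpha;Q_{1/2}(z_0)}\le\varepsilon[\mathcal Du]_{\alpha;Q_1(z_0)}+C_\varepsilon\Theta.\tag{4.5}$$

Otherwise, after normalization, there are solutions $u_m$ for operators $F_m$ on unit cylinders, with $[\mathcal Du_m]_\alpha=1$ and $\Theta_m\to0$. There are also points $z_m,\tilde z_m$ in the half cylinders with $\tilde t_m\le t_m$ and
$$|\mathcal Du_m(z_m)-\mathcal Du_m(\tilde z_m)|>\varepsilon r_m^\alpha,\qquad r_m=|z_m-\tilde z_m|.$$
Since $\Theta_m\to0$, we have $r_m\to0$.

Pass to a subsequence along which $x_{m,i}/r_m$ is bounded for $i$ in a set $I'\subset\{1,\dots,k\}$ and tends to infinity for the other $i\le k$. Obtain $\bar z_m$ from $z_m$ by setting its $I'$-coordinates to zero. Let $T_m$ be the Taylor polynomial of $u_m$ at $\bar z_m$ of parabolic degree two, and define
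$$v_m(t,x)=r_m^{-2-\alpha}(u_m-T_m)(\bar t_m+r_m^2t,\ \bar x_m+r_mx).$$
For $i\in I'$, the function $d_i\cdot\nabla T_m$ is the first-order spatial Taylor polynomial of $d_i\cdot\nabla u_m$, so it vanishes on $\Gamma_i$. Thus $v_m$ satisfies the boundary conditions on these faces.

Let $\bar F_m(M)=F_m(\bar z_m,u_m(\bar z_m),\nabla u_m(\bar z_m),M)$, and put
$$G_m(M)=r_m^{-\alpha}\big(\bar F_m(\nabla^2T_m+r_m^\alpha M)-\bar F_m(\nabla^2T_m)\big).$$
These operators satisfy (F1) and $G_m(0)=0$. Moreover,
$$|\partial_tv_m-G_m(\nabla^2v_m)|\le C\Theta_m|z|^\alpha.$$
The functions $v_m$ have zero Taylor polynomial at the origin and satisfy $[\mathcal Dv_m]_\alpha\le1$. A subsequence therefore converges locally in $C^{1,2}$ to a solution $v$ on $(-\infty,0]\times K_{I'}$ as in Lemma 4.3. The rescaled points $z_m,\tilde z_m$ stay bounded, so $\mathcal Dv$ is not constant. This contradiction proves (4.5).

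By interpolation, we may replace $\Theta$ in (4.5) by $H+\|u\|_\infty$. Let $\mathcal S$ be the supremum of $s^{2+\alpha}[\mathcal Du]_{\alpha;Q_{s/2}(z)}$ over $Q_s(z)\subset Q_1(z_0)$, which is finite. Cover each $Q_{s/2}(z)$ by boundedly many cylinders of radius $s/8$ and apply the rescaled inequality. This gives $\mathcal S\le C\varepsilon\mathcal S+C_\varepsilon(H+\|u\|_\infty)$. Choosing $\varepsilon$ small and interpolating again proves (4.4). ∎

### 4.3 Construction of solutions

Call a polyhedron *solvable* if (4.1) has a solution in $C^{2+\alpha}$ on the whole time axis for every $F$ satisfying (F1)–(F3). By Lemma 4.2, such a solution is unique and bounded by $H/\beta$. Proposition 4.4 then gives
$$\|u\|_{C^{2+\alpha}(\mathbb R\times D)}\le CH.\tag{4.6}$$
The next two lemmas apply to $D$ and to each cone $K_I$.

**Lemma 4.5.** *Let $\Delta$ be the Laplacian of some chart. Suppose that (4.1) with $F[u]=\Delta u-\beta u+f$ has a $C^{2+\alpha}$ solution for every $f\in C^\alpha$. Then the polyhedron is solvable.*

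*Proof.* Work in the Banach space of $C^{2+\alpha}$ functions satisfying the boundary conditions. By (4.6) and the linear method of continuity, every linear operator $\partial_t-F$ satisfying (F1)–(F3) is an isomorphism from this space onto $C^\alpha$.

Mollify a general $F$ in $(z,\xi)$. The resulting operators $F_\varepsilon$ satisfy (F1)–(F3) uniformly and define $C^1$ maps from $C^{2+\alpha}$ to $C^\alpha$. Consider $(1-s)(\Delta-\beta)+sF_\varepsilon$ for $s\in[0,1]$. The set of $s$ for which a solution exists contains zero. It is open by the implicit function theorem, and closed by (4.6) and the Arzelà–Ascoli theorem. Take $s=1$ and let $\varepsilon\to0$, using (4.6) once more. ∎

**Lemma 4.6.** *Suppose that $K_I$ is solvable and that $F$ satisfies (F1)–(F3). A viscosity solution of (4.1) near a point $z_0$ with $I(x_0)=I$ is of class $C^{2+\alpha}$ near $z_0$, and satisfies (4.1) pointwise there.*

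*Proof.* Center the chart at $z_0$. Let $\mathcal B_s=\{|t|\le s,\ |x|_\infty\le s\}\cap K$, and choose $s$ so that $u$ is a solution near $\mathcal B_{3s}$. Take a smooth $\zeta\in[0,1]$ that vanishes on $\mathcal B_s$ and equals one outside $\mathcal B_{2s}$. Take uniformly bounded functions $\tilde u\in C_c^\infty$ with $|\tilde u-u|\le\varepsilon$ on $\mathcal B_{3s}$. Solve
$$\partial_tv=F[v]-N\zeta(v-\tilde u)$$
on $\mathbb R\times K$, with the boundary conditions. Comparison with constants bounds $v$ independently of $N$ and $\varepsilon$.

Let $\psi=\omega(|t|)+\sum_{l\le n}\omega(|x_l|)$, where $\omega$ is smooth and nondecreasing, vanishes on $[0,2s]$, and has $\omega(3s)$ larger than the uniform bound on $|u-v|$. On $\Gamma_i$ we have $d_i\cdot\nabla\psi=-\sum_lP_{il}\omega'(x_l)\le0$. For $\eta>0$, the function
$$\phi=v+\psi-\eta\sum_{l\le k}x_l$$
therefore satisfies $d_i\cdot\nabla\phi<0$ on $\Gamma_i$.

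Consider the maximum of $u-\phi$ over $\mathcal B_{3s}$. It is at most $C\eta$ if it is attained where $\max(|t|,|x|_\infty)=3s$ or where $u\le v$. Otherwise the viscosity inequality for the equation holds at the maximum point. Since the derivatives of $\psi$ vanish wherever $\zeta\ne1$, it gives
$$(N\zeta+\beta)(u-v)\le N\zeta\varepsilon+C\zeta+C\eta.$$
Letting $\eta\to0$, we obtain $u-v\le\varepsilon+C/N$ on $\mathcal B_s$. The opposite bound follows in the same way.

Hence $v\to u$ uniformly on $\mathcal B_s$ as $N\to\infty$ and $\varepsilon\to0$. There $v$ solves (4.1), and Proposition 4.4 finishes the proof. ∎

It remains to solve one linear equation. We use two known facts about reflected Brownian motion.

**(P1)** Under (R1), the Skorokhod map on the cone (2.4) is well defined and Lipschitz in the supremum norm, with a constant independent of the time horizon (Harrison and Reiman, 1981; Dupuis and Ishii, 1991a).

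**(P2)** Under (2.3), semimartingale reflected Brownian motion in $D$ exists, is unique in law, and is a Feller continuous strong Markov process (Dai and Williams, 1995, Theorem 1.3).

**Proposition 4.7.** *All the cones $K_I$, $I\in\mathcal I$, and the polyhedron $D$ are solvable.*

*Proof.* We treat the cones by induction on $k=|I|$. By Lemma 4.5, it suffices to solve $\partial_tu=\Delta u-\beta u+f$ in the chart. For $k\le1$, this follows from even reflection and the Schauder theory of the heat equation. Let $k\ge2$, and write $\Gamma_*=\{x'=0\}$.

*Step 1: a candidate.* Replace $f$ by a mollification at scale $\varepsilon$ of $f(t,(x_1-2\varepsilon)^+,\dots,(x_k-2\varepsilon)^+,y)$. These approximations converge uniformly and are bounded in $C^\alpha$. By (4.6), we may therefore assume that $f$ has bounded derivatives of all orders and that $\nabla'f=0$ for $|x'|_\infty\le\varepsilon$. The constants below may depend on this $f$.

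Let $X$ be reflected Brownian motion with generator $\Delta$, and set
$$u(t,x)=\mathbb E_x\int_0^\infty e^{-\beta s}f(t-s,X_s)\,ds.\tag{4.7}$$
By (P1), $u$ is Lipschitz. By translation invariance, it has bounded derivatives of all orders in $(t,y)$. The Markov property and Itô's formula show that it is a viscosity solution. By the induction hypothesis and Lemma 4.6, it is a $C^{2+\alpha}_{\rm loc}$ solution off $\Gamma_*$.

*Step 2: continuity of the gradient.* Fix $z_0\in\Gamma_*$. The bounded field $p=e^{\beta(t-t_0)}\nabla'u$ solves the gradient system in $Q_\varepsilon(z_0)\setminus\Gamma_*$. For $r\le\varepsilon$, let $m(r)$ be the supremum of $\max_j|p_j|$ over $Q_r(z_0)\setminus\Gamma_*$.

Take $z\in Q_{r/5}(z_0)$ with $s=|x'|_\infty>0$. The functions $m(r)\pm p_j$ are nonnegative in $Q_{4s}(z)\setminus\Gamma_*$, and at least $\delta m(r)$ on its part in $\Gamma_j$. Since $k\ge2$, the cylinder in (H2) can be chosen to avoid $\Gamma_*$. The cylinder $Q_{s/2}(z)$ avoids it as well. Lemma 3.1 and Remark 3.1 give
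$$m(r/5)\le(1-c\delta)m(r).$$
Thus $p$ extends continuously by zero to $\Gamma_*$, and it solves the gradient system in all of $Q_\varepsilon(z_0)$.

*Step 3: continuity of the Hessian.* Apply Proposition 3.4, integrate in $x'$, and expand the smooth function $u(t,0,y)$. We obtain a polynomial $T_{z_0}$ of parabolic degree two with
$$|u-T_{z_0}|\le Cr^{2+\alpha}\quad\text{on }Q_r(z_0),\qquad r\le\varepsilon.$$
It is the sum of an element of $\mathcal U$ and a polynomial in $(t,y)$, so it satisfies the boundary conditions. Rescaling $r^{-2}(u-T_{z_0})$ and passing to the limit in distributions shows that $(\partial_t-\Delta)T_{z_0}=(f-\beta u)(z_0)$.

Let $z\in Q_s(z_0)$, where $s=|x'|_\infty>0$ is small. Since $f-\beta u$ is Lipschitz, Proposition 4.4, applied to the rescaling of $u-T_{z_0}$ on $Q_{s/2}(z)$, gives
$$|\mathcal Du(z)-\mathcal DT_{z_0}|\le Cs^\alpha,\qquad[\mathcal Du]_{\alpha;Q_{s/4}(z)}\le C.\tag{4.8}$$
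The constants are uniform in $z_0$.

Now take $z,\tilde z$ near $\Gamma_*$ with $\tilde t\le t$ and $r=|z-\tilde z|$ small. If $r\le|x'|_\infty/4$, use the second bound in (4.8). Otherwise both points are within $5r$ of $\Gamma_*$. Compare each with the point $(\tilde t,r\mathbf 1,y)$, using the first bound with $z_0$ equal to its projection onto $\Gamma_*$. In both cases, $|\mathcal Du(z)-\mathcal Du(\tilde z)|\le Cr^\alpha$. Away from $\Gamma_*$, Proposition 4.4 applies directly. Hence $u\in C^{2+\alpha}(\mathbb R\times K)$, which completes the induction.

*Step 4: the polyhedron.* By (P2), formula (4.7) defines a bounded continuous viscosity solution on $\mathbb R\times D$ for each $f\in C^\alpha$. Lemma 4.6 and Proposition 4.4 show that it belongs to $C^{2+\alpha}$. Lemma 4.5 now applies. ∎

### 4.4 Regularity up to the corners

We can now prove the main regularity theorem.

**Theorem 4.8.** *Let Assumptions 2.1 and 2.2, (R1) and (R2) hold. There is $\alpha_0>0$, depending only on $D,(d_i),\lambda,\Lambda$, such that the following holds whenever $0<\alpha<\alpha_0$ and $\alpha\le\alpha_1$.*

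*(i) For $F$ satisfying (F1)–(F3), every viscosity solution of (4.1) on a relatively open subset of $\mathbb R\times D$ is locally $C^{2+\alpha}$ up to the boundary and satisfies (4.4).*

*(ii) Problem (2.2) has a unique classical solution $V$. For $t<T$,*
$$|\nabla V|\le C,\qquad|\mathcal DV(t,\cdot)|\le\frac{C}{\sqrt{T-t}},\qquad\|V\|_{C^{2+\alpha}([0,t]\times D)}\le\frac{C}{(T-t)^{(1+\alpha)/2}}.\tag{4.9}$$

*(iii) Suppose that the coefficients do not depend on time, and allow $f$ to be locally $C^{\alpha_1}$ with polynomial growth, uniformly in $a$. Then the stationary Bellman equation has a unique solution of polynomial growth in $C^{2+\alpha}_{\rm loc}(D)$.*

*Proof.* Part (i) follows from Proposition 4.7, Lemma 4.6 and Proposition 4.4. Uniqueness in (ii) and (iii) follows from Lemma 4.2.

For (ii), reverse time. Let $\zeta_N(t)\ge0$ be Lipschitz, equal to $N$ for $t\le0$ and to zero for $t\ge1/N$. By Proposition 4.7, we can solve
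$$\partial_tv_N=F[v_N]-\zeta_N(t)(v_N-g)$$
with the boundary conditions. Let $g_\varepsilon$ be a mollification of a Lipschitz extension of $g$, and put $g^\pm=g_\varepsilon\mp C_1\varphi_\varepsilon\pm C_2\varepsilon$. For suitable constants,
$$0\le\pm(g^\pm-g)\le C\varepsilon,\qquad\pm d_i\cdot\nabla g^\pm\le0\ \text{ on }\Gamma_i,\qquad|F[g^\pm]|\le C_3/\varepsilon.$$
Let $\vartheta$ solve $\vartheta'+\zeta_N\vartheta=1$ with $\vartheta=1/N$ for $t\le0$. Then $0<\vartheta\le t^++1/N$. Comparison with $g^\pm\pm C_3\vartheta/\varepsilon$ gives
$$|v_N-g|\le C\varepsilon+C_3(t^++1/N)/\varepsilon.$$

By Proposition 4.4, a subsequence converges for $t>0$ to a solution $u$ of (4.1). Taking $\varepsilon=\min(\sqrt t,\varepsilon_0)$ yields $|u(t,\cdot)-g|\le C\sqrt t$. Apply (4.4) to $u-g(x_0)$ on a cylinder of radius $c\sqrt{t_0}$ at $z_0$, where this function is $O(\sqrt{t_0})$. This proves (4.9) for $V(t,x)=u(T-t,x)$.

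For (iii), multiply $f$ by cutoffs increasing to one. The solutions from Proposition 4.7 do not depend on time, by uniqueness. Comparison with multiples of (4.2) gives a common polynomial bound, and Proposition 4.4 allows passage to the limit. ∎

## 5 Necessity of the Reflection Conditions

In this section, we show that both conditions are needed already for uncontrolled Brownian motion. We take $b=0$, $g=0$ and $\Sigma$ constant, and reverse time. The first construction uses the classical harmonic functions of a wedge, as in Varadhan and Williams (1985).

**Proposition 5.1.** *If (R1) fails, then (2.2) has no classical solution for some positive definite $\Sigma$ and some compactly supported Lipschitz $f$.*

*Proof.* In a chart with $k=2$, we may assume $P_{12}<0$. Assumption 2.1 gives $P_{12}P_{21}<1$. For small $\varepsilon>0$, the form $\ell(x')=x_2-\varepsilon x_1$ is negative on $e_1$ and positive on $e_2,d_1,d_2$.

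Put $Sx'=(x_1,N\ell(x'))$. Let $\xi\in(0,\pi)$ be the angle from $Se_1$ to $Se_2$, and let $\eta\in(0,\pi)$ be the angle from $Sd_1$ to $Sd_2$. As $N\to\infty$, we have $\xi\to\pi$ and $\eta\to0$. Fix $N$ with $\mu:=1+\eta/\xi<2$.

Identify $Sx'$ with $\zeta\in\mathbb C$, rotated so that $Se_1$ is positive real. Let $\omega$ be the argument of $Sd_2$, and define $w=\mathrm{Im}(e^{-\mathrm i\omega}\zeta^\mu)$. Its derivative in the direction $e^{\mathrm i\omega'}$ is
$$\mu|\zeta|^{\mu-1}\sin\big(\omega'-\omega+(\mu-1)\arg\zeta\big).$$
This vanishes when $(\arg\zeta,\omega')=(0,\omega)$ or $(\xi,\omega-\eta)$. Thus $w$ satisfies both boundary conditions. It is $C^1$ on the closed quadrant, and its Hessian is unbounded.

Let $\chi$ be a cutoff with small support that equals one near $x'=0$. The errors $\epsilon_i=d_i\cdot\nabla(\chi w)|_{\Gamma_i}$ are smooth and supported away from the vertex. Subtract $\sum_{i=1}^2x_i\chi_0(x_i)\epsilon_i$ from $\chi w$, where $\chi_0(0)=1$ and $\chi_0$ has sufficiently small support. The result $\tilde w$ satisfies the boundary conditions, equals $w$ near the vertex, and is smooth elsewhere.

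Choose a point with exactly these two active faces. Near it, set $u=\vartheta(t,y)\tilde w(x')$, where $\vartheta\ne0$ is smooth with small support in $\{0<t<T\}$. Choose $\Sigma$ so that $\frac12\mathrm{Tr}(\Sigma\nabla^2)=\Delta_\zeta+\Delta_y$. Then $u$ solves the equation with
$$f=\tilde w(\partial_t\vartheta-\Delta_y\vartheta+\beta\vartheta)-\vartheta\Delta_\zeta\tilde w,$$
which is Lipschitz and compactly supported. By Lemma 4.2, a classical solution would equal $u$, whose Hessian is unbounded. ∎

Lu and Zhu (2026) showed by an example that (R1) does not guarantee $C^2$ regularity. The next result shows that every violation of (R2) causes such a failure, whatever the covariance.

**Proposition 5.2.** *Suppose that (R1) holds and (R2) fails. Then (2.2) has no classical solution for any positive definite $\Sigma$ and any nonzero $f\in C_c^\infty(D^\circ)$ with $f\ge0$.*

*Proof.* Let $I$ consist of the indices of a violating cycle, and use its chart. One of the two cycle products is nonzero, so $P$ is irreducible. Suppose that $u$ is a classical solution.

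On $\Gamma_I$, the boundary conditions give $\nabla'u=0$, hence $\nabla_y\nabla'u=0$. Let $M=(\partial_{ij}u)_{i,j\le k}$ at a point of $\Gamma_I$. Tangential differentiation of the boundary conditions shows that $(\mathrm{Id}-P)M=\mathrm{diag}(c)$ for some vector $c$.

The entries of $(\mathrm{Id}-P)^{-1}$ are positive and $M$ is symmetric. Hence the $c_i$ are either all zero or all nonzero. In the second case, $M^{-1}=\mathrm{diag}(c)^{-1}(\mathrm{Id}-P)$ is symmetric, so $P_{ij}/c_i=P_{ji}/c_j$. This implies the cycle condition, which is excluded. Therefore $M=0$, and
$$\partial_tu=\tfrac12\mathrm{Tr}(\Sigma_{yy}\nabla_y^2u)-\beta u\quad\text{on }\Gamma_I.\tag{5.1}$$

We deduce that $u\le0$ on $\Gamma_I$. Otherwise $u-\eta\Psi$ has a positive maximum over $[0,T]\times\Gamma_I$ for small $\eta>0$, say at $(t,x)$ with $t>0$. If $I(x)=I$, then (5.1) gives a contradiction as in Lemma 4.2. If $I'=I(x)$ is larger, set
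$$c=R_{I'}^{-1}\mathbf 1_{I'\setminus I},\qquad e=\sum_{j\in I'}c_jd_j.$$
By (2.4) and (R1), $c$ is nonnegative and nonzero. The vector $e$ points into $\Gamma_I$, and $e\cdot\nabla(u-\eta\Psi)>0$. This is again a contradiction.

On the other hand, $u\ge0$ by Lemma 4.2, and $u>0$ in $(0,T]\times D^\circ$ by the strong maximum principle. Lemma 3.1 requires only (R1). Applied to $e^{\beta t}u$, it gives $u>0$ on $\Gamma_I$ for $t>0$, a contradiction. ∎

Theorem 4.8 and these two propositions prove the characterization.

**Theorem 5.3.** *Under Assumption 2.1, the following are equivalent.*

*(a) Conditions (R1) and (R2) hold.*

*(b) Problem (2.2) has a classical solution for all data satisfying Assumption 2.2.*

*(c) Problem (2.2) has a classical solution whenever there is no control, $b=0$, $g=0$, $\Sigma$ is constant and positive definite, and $f$ is Lipschitz with compact support.*

## 6 Applications

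In this section, we return to the control problem and then consider specific state spaces.

### 6.1 Optimal values and deterministic feedback

Assume the hypotheses of Theorem 4.8, and let $b,\sigma,f$ be Lipschitz in $(x,a)$, uniformly in time. By (P1), equation (2.1) can be solved uniquely up to successive exit times from balls of fixed radius. The coefficients are bounded, so these times do not accumulate. Thus (2.1) is well posed for every control.

Define the optimal advantage-rate function $q^*(t,x,a)=\mathcal L^aV(t,x)+f(t,x,a)$. It is nonpositive and continuous on $[0,T)\times D\times A$, corners included. Choose a Borel maximizer $\mu^*(t,x)$, at which $q^*=0$.

**Corollary 6.1.** *The solution $V$ equals $\sup_aJ(\cdot\,;a)$. On a grid $(t_k)$ of small mesh $h$ starting at $t$, let*
$$a_s=\Pi_A\big(\mu^*(t_k,X_{t_k})+\sigma_{\rm exp}\zeta_k\big),\qquad s\in[t_k,t_{k+1}),$$
*where $\Pi_A$ is the projection onto $A$ and the exploration noises are independent of $W$, with $\mathbb E|\zeta_k|\le1$. Then*
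$$0\le V(t,x)-J(t,x;a)\le C(h^{\alpha/2}+\sigma_{\rm exp}).$$

*Proof.* For any control, Itô's formula and (4.9) give
$$V(t,x)-J(t,x;a)=-\mathbb E\int_t^Te^{-\beta(s-t)}q^*(s,X_s,a_s)\,ds\ge0.$$
Applying Itô's formula to $(h+|x-X_{t_k}|^2)^{1/2}-C\varphi_{\sqrt h}(x)$ gives $\mathbb E|X_s-X_{t_k}|\le C\sqrt h$ on $[t_k,t_{k+1}]$. For the sampled control, compare $q^*(s,X_s,a_s)$ with $q^*(t_k,X_{t_k},\mu^*(t_k,X_{t_k}))=0$. By (4.9),
$$\mathbb E|q^*(s,X_s,a_s)|\le C(T-s)^{-(1+\alpha)/2}h^{\alpha/2}+C(T-s)^{-1/2}\sigma_{\rm exp}.$$
Both singularities are integrable. Letting $h,\sigma_{\rm exp}\to0$ identifies $V$ with the optimal value. ∎

### 6.2 Hypercubes and non-obtuse polyhedra

For normal reflection, $R$ is symmetric, so (R2) is automatic. Theorem 5.3 then says that all Bellman equations on a simple polyhedron are classically solvable exactly when no dihedral angle is obtuse.

On a hypercube, Theorem 4.8 applies to the optimal value. It also applies to the value of each Lipschitz feedback policy, by using the closed-loop coefficients. Hence Assumption 3.4 of Bo, Huang and Lu (2026) follows from their Assumptions 3.1–3.3 whenever the coefficients are also Hölder continuous in time.

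Normal reflection is the only constant reflection on a hypercube that satisfies (R1). Indeed, a face orthogonal to $e_i$ meets both faces with normals $\pm e_j$, so (R1) forces the $j$-th component of its direction to vanish. For example, if the overflow of one reservoir is passed to the next, classical solvability fails for some data.

### 6.3 Queueing networks

Let $D=\mathbb R_+^n$ and $R=\mathrm{Id}-P^\top$, where the routing matrix $P\ge0$ has zero diagonal and spectral radius less than one. Assumption 2.1 and (R1) hold. Condition (R2) says that routing is reversible within each communicating class. It holds for all feedforward networks, all two-station networks, and all networks whose undirected routing graph is a tree.

Under (R2), Theorem 4.8(iii), after a change of sign, gives the $C^2$ solution of the discounted equation of Ata, Harrison and Si (2023). This holds for every nondegenerate covariance and every cost that is locally Hölder with polynomial growth, uniformly in the control. Their boundary penalties are covered by subtracting a linear function, since $R$ is invertible.

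Conversely, suppose that $P$ is irreducible and violates (R2), and that there are no boundary penalties. The computation in Proposition 5.2 forces any $C^2$ solution to have zero gradient and Hessian at the origin. Its equation then gives $\beta V(0)=\min_ac(0,a)$, where $c$ is the cost rate. The value function violates this identity whenever $c(x,a)>\min_{a'}c(0,a')$ for all $x\ne0$ and all $a$. With positive holding costs, it is therefore not a $C^2$ solution on the closed orthant.
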